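# How Many Terms Does a Look-Ahead Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The look-ahead estimator represents the density of a Markov model as an average of transition densities. We ask how many terms are needed to reach a fixed $L_1$ error $\varepsilon<1$ when the states are chosen freely and the weights are arbitrary real numbers. The test case is a $k$-dimensional autoregression with scalar coefficient $\alpha\in(0,1)$ and standard Gaussian shocks, at any horizon $T\ge2$ or in the steady state. For every fixed $\alpha$, the number required is exponential in $k$, but negative weights strictly lower the exponent. As $\alpha\to0$ with $k\alpha^4\to\infty$, the logarithm of the optimal number of terms is asymptotic to $k\alpha^4\log(1/\alpha)$. With nonnegative weights it is asymptotic to $k\alpha^2/2$. In the same limit, the smaller order is attainable for every $\alpha$-Lipschitz law of motion with these shocks, using translates of the shock density.

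## 1. Introduction

Models with many sectors or countries have high-dimensional state distributions, and these are usually computed by simulation. When the transition density is available, a natural tool is the look-ahead estimator of Henderson and Glynn (2001). Stachurski (2005) shows that its expected $L_1$ error is $O(n^{-1/2})$ for a large class of models, in every dimension. The dimension enters only through the constant.

This paper determines how much can be gained by choosing the terms of the estimator as well as possible. The example is the log-linear Solow model used in Stachurski's paper, with $k$ sectors instead of one. For nonnegative weights the answer follows from classical information theory: plain simulation already has the best exponent in $k$.

Real weights behave differently. We show that they always give an exponential saving, and that they never remove the exponential dependence on $k$ at a fixed level of persistence. Our main result identifies the optimal exponent, with its leading constant, in the limit of low persistence. The lower bounds place no restriction on the size of the weights or the position of the states.

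## 2. Formulation of the Problem

Consider the law of motion

$$X_t=g(X_{t-1})+W_t,\qquad X_0=x_0\in\mathbb R^k,\tag{1}$$

where the shocks are IID with standard Gaussian density $\gamma$. The transition density is $p(x,y)=\gamma(y-g(x))$. Let $\varphi_T$ be the density of $X_T$. The $T$-step look-ahead estimator (TSLA) is

$$\varphi_T^n(y)=\frac1n\sum_{i=1}^np(X^i_{T-1},y),$$

where the $X_{T-1}^i$ are independent draws of $X_{T-1}$.

### 2.1. Methods of Improving the Estimator

Many refinements keep this form and change only the states and the weights:

$$f(y)=\sum_{i=1}^nw_i\,p(x_i,y).\tag{2}$$

Importance sampling, stratification and quasi-Monte Carlo use nonnegative weights. For the last of these, see L'Ecuyer, Puchhammer and Ben Abdellah (2022). Regression on scalar control variates, multilevel differences, extrapolation and sparse grids can produce negative weights.

A lower bound on $n$ in (2) applies to all of these methods, and to every realization of their random inputs. It does not apply to other representations of the density, or to nonlinear transformations of $f$.

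### 2.2. Bounds on the Number of Terms

Existing theory for the look-ahead estimator, such as Stachurski and Martin (2008) and Azaïs, Henry and Péchoux (2026), studies the error for a fixed model. Dependence on dimension is understood for nonnegative weights. That problem is known as soft covering, or channel resolvability, and its exponent is a mutual information (Wyner, 1975; Han and Verdú, 1993). The converse argument bounds the mass of each term separately, so it fails when large terms can cancel.

Rank arguments tolerate cancellation. They give the classical lower bounds for exact cubature (Stroud, 1971). Ma, Wu and Yang (2024) use low-rank moment matrices to bound the error of finite Gaussian mixtures on the line. Cottier and Chabaud (2026) and Reardon-Smith (2026) use rank to bound the number of coherent states in a superposition, with error measured in a Hilbert norm. Such bounds do not transfer to $L_1$, because a small $L_1$ error permits very large spikes. Removing those spikes without adding terms is the central step of our proof. I know of no earlier determination of the $L_1$ exponent for real weights.

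## 3. The General Model

Write $\gamma_v$ for the $N(0,vI_k)$ density and $\|\cdot\|$ for the norm of $L_1(\mathbb R^k)$. Except in Theorem 5.2 and Example 6.4, we take $g(x)=\alpha x$ with $0<\alpha<1$. This model satisfies Assumption 5.1 of Stachurski (2005), so his $O(n^{-1/2})$ rate applies at every finite horizon.

For $T\in\{2,3,\dots,\infty\}$, where $T=\infty$ denotes the stationary density, $\varphi_T$ is a translate of $\gamma_{1+s}$ with

$$s=\sum_{j=1}^{T-1}\alpha^{2j},\qquad \alpha^2\le s\le\frac{\alpha^2}{1-\alpha^2}.\tag{3}$$

The transition densities are exactly the translates of $\gamma$.

Fix $\varepsilon\in(0,1)$. This covers every nontrivial tolerance, since $f=0$ has error one. Let $N(k,s,\varepsilon)$ be the least $n$ for which there are $a_i\in\mathbb R^k$ and $w_i\in\mathbb R$ with

$$\Big\|\sum_{i=1}^nw_i\,\gamma(\cdot-a_i)-\gamma_{1+s}\Big\|\le\varepsilon .$$

Let $N^+(k,s,\varepsilon)$ be the same quantity when all $w_i\ge0$. Below, $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

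The benchmark is the Gaussian case of soft covering. It is not new, but we prove it in the uniform form that we need.

**Proposition 3.1.** *Let $I(s):=\frac12\log(1+s)$. For all $k$ and $s>0$,*

$$|\log N^+(k,s,\varepsilon)-kI(s)|\le C_\varepsilon\sqrt k.$$

*For finite $T$, the TSLA has expected error at most $\varepsilon$ once $\log n\ge kI(s)+C_\varepsilon\sqrt k$.*

## 4. Exponential Bounds

No choice of states and weights avoids exponential growth in the dimension.

**Theorem 4.1.** *Let $J(s):=\log\dfrac{2+s}{2\sqrt{1+s}}$. For all $k$ and $s>0$,*

$$\log N(k,s,\varepsilon)\ge kJ(s)-C_\varepsilon\sqrt k .$$

Note that $J(s)>0$ and $J(s)>I(s)-\log2$. Negative weights therefore save at most a factor $2^{k+O(\sqrt k)}$, however persistent the model is. On the other hand, they always save an exponential factor. Define

$$\theta:=\frac{s^2}{4(1+s)},\qquad B(s):=\operatorname{arsinh}\theta+\theta\operatorname{arsinh}(1/\theta).$$

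**Theorem 4.2.** *For each fixed $s>0$, the quantity $\limsup_{k\to\infty}k^{-1}\log N(k,s,\varepsilon)$ is at most $B(s)$, and is strictly less than $I(s)$.*

## 5. Sharp Rates

For small $s$ we have $J(s)\sim s^2/8$ and $B(s)\sim\frac12s^2\log(1/s)$. Our main result shows that the upper bound is the correct one.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$. If $s\to0$ and $ks^2\to\infty$, then*

$$\log N(k,s,\varepsilon)\sim\frac{ks^2}{2}\log\frac1s,\qquad \log N^+(k,s,\varepsilon)\sim\frac{ks}2 .$$

By (3), these expressions are asymptotic to $k\alpha^4\log(1/\alpha)$ and $k\alpha^2/2$, uniformly in $T\ge2$. The leading term does not depend on $\varepsilon$. Thus an exponent smaller by any fixed fraction forces the error up to that of the zero function. The exact exponent at a fixed $s$ remains open.

The saving does not depend on linearity.

**Theorem 5.2.** *Let $g$ in (1) be $\alpha$-Lipschitz in the Euclidean norm, with $\alpha<1$ and $s:=\alpha^2/(1-\alpha^2)\le1/2$. Put*

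$$D:=\lceil-k\log(1-es^2)+4\log(2/\varepsilon)\rceil .$$

*For every $T\in\{2,\dots,\infty\}$, some real linear combination of at most $\binom{k+D}{D}$ translates of $\gamma$ is within $\varepsilon$ of $\varphi_T$ in $L_1$. If $g$ is onto, this combination has the form (2). As $\alpha\to0$ with $k\alpha^4\to\infty$,*

$$\log\binom{k+D}D\le(4e+o(1))\,k\alpha^4\log(1/\alpha).$$

By Theorem 5.1, this order cannot be improved over the class of such models. The upper bounds for real weights concern only the number of terms. The constructions use finite differences with large weights, and we make no claim about their numerical stability or the cost of finding the weights.

## 6. Examples and Applications

**Example 6.1.** Take $k$ independent Solow sectors, with capital stocks $K_t^j=c\,(K^j_{t-1})^\alpha\exp(\sigma W^j_t)$. Taking logarithms, centering and dividing by $\sigma$ gives the linear model. This change of variable preserves $L_1$ distances and the form (2).

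Let $\alpha=0.3$, as in Stachurski (2005), and consider the stationary density. With nonnegative weights, the exponent per sector is $I(s)\approx0.047$. With real weights it lies between $J(s)\approx0.0011$ and $B(s)\approx0.0174$.

**Example 6.2.** Suppose that estimators of the form (2) have expected error at most $Cn^{-1/2}$ for all $n$ in the linear model. With $n=\lceil4C^2\rceil$, some realization has error at most $1/2$. Hence $\lceil4C^2\rceil\ge N(k,s,1/2)$. At fixed $\alpha$, the constant in the root-$n$ rate is therefore exponential in $k$ for every method in Section 2.1.

**Example 6.3.** Let $s=\sqrt{\Lambda/k}$, where $\Lambda$ is a constant that is sufficiently large in terms of $\varepsilon$, and let $k\ge\Lambda$. Proposition 3.1, together with Lemma 7.2 below at $\eta=1$, gives

$$N^+(k,s,\varepsilon)\ge e^{\sqrt k},\qquad N(k,s,\varepsilon)\le(2k+1)^{\Lambda/2}.$$

Here negative weights reduce a superpolynomial number of terms to a polynomial one.

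**Example 6.4.** Consider the smooth transition model $g(x)=\beta x+\Gamma G(x)$. Here $\beta\neq0$ is a scalar, $\Gamma$ is a matrix of spillovers, and $G$ applies the logistic function to each coordinate. The map $g$ is Lipschitz with constant $\alpha=|\beta|+\|\Gamma\|_{\rm op}/4$, and it is onto by Brouwer's theorem. Theorem 5.2 gives an approximation of the form (2) whenever $\alpha^2\le1/3$.

## 7. Proofs

It is convenient to divide all densities by $\gamma$. Put

$$e_a(y):=\frac{\gamma(y-a)}{\gamma(y)}=e^{\langle a,y\rangle-|a|^2/2},\qquad F_s:=\frac{\gamma_{1+s}}\gamma .$$

Let $\mathcal E_n$ be the set of sums $F=\sum_{i\le n}w_ie_{a_i}$, and write $\|\cdot\|_p$ for the norm of $L_p(\gamma)$. Then $N(k,s,\varepsilon)$ is the least $n$ such that $\|F-F_s\|_1\le\varepsilon$ for some $F\in\mathcal E_n$. Any such $F$ has $\|F\|_1\le2$. If $\sum_jc_j^2=1$, then

$$e_a\Big(\sum_jc_jv_j\Big)=\prod_je_{c_ja}(v_j).\tag{4}$$

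Let $P_\rho h(x):=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}\,W)$, with $W\sim\gamma$ and $0\le\rho\le1$. We use two published inequalities.

* **Nelson (1973).** $\|P_\rho h\|_2\le\|h\|_{1+\rho^2}$.
* **Borell (1982).** If $h>0$, $0<\lambda<1$ and $\rho^2\le(1-\lambda)/(1+\lambda)$, then
$$\int h^\lambda\gamma\cdot\int(P_\rho h)^{-\lambda}\gamma\le1.$$

*Proof of Proposition 3.1.* Let $A\sim\gamma_s$ be independent of $W$, and let $Y=A+W$. Define $\iota(a,y):=\log[\gamma(y-a)/\gamma_{1+s}(y)]$. Then

$$\iota(A,Y)=kI(s)+\tfrac12\big(|Y|^2/(1+s)-|W|^2\big)$$

has mean $kI(s)$ and variance at most $2k$.

After translation, the TSLA averages $n$ independent copies of $\gamma(y-A)$. Split this kernel according to whether $\iota\le u$. The first part has second moment at most $e^u\gamma_{1+s}(y)^2$. Hence the expected $L_1$ error is at most

$$\sqrt{e^u/n}+2\,\mathbb P\{\iota(A,Y)>u\}.$$

Taking $u=kI(s)+t\sqrt k$, with $t$ large in terms of $\varepsilon$, gives the upper bound.

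Conversely, let $f$ have nonnegative weights and error at most $\varepsilon$. Its weights sum to at most 2. Let $S_0:=\{|y|^2\ge(1+s)(k-t\sqrt k)\}$ and $S_i:=\{|y-a_i|^2\le k+t\sqrt k\}$. On $S_0\cap S_i$ we have $\gamma_{1+s}\le e^{-kI(s)+t\sqrt k}\gamma(\cdot-a_i)$. Integrating $\gamma_{1+s}-f$ over $S_0\setminus\bigcup_{i\ge1}S_i$ and using Chebyshev's inequality gives

$$\varepsilon\ge1-6/t^2-ne^{-kI(s)+t\sqrt k}.$$

Again take $t$ large. □

For real weights, the next lemma replaces the termwise bound just used.

**Lemma 7.1.** *Let $\mathcal V$ be the span of $e_{b_1},\dots,e_{b_n}$. There is a continuous $\omega>0$ with $\|\omega\|_1=1$ such that $|G|\le n\|G\|_1\,\omega$ everywhere, for all $G\in\mathcal V$.*

*Proof.* By Auerbach's lemma, $\mathcal V$ has a basis $G_1,\dots,G_l$ of $L_1(\gamma)$ unit vectors whose coordinate functionals have norm one. Take $\omega=l^{-1}\sum_j|G_j|$. It is positive because $\mathcal V$ contains a positive function. □

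*Proof of Theorem 4.1.* Let $F\in\mathcal E_n$ satisfy $\|F-F_s\|_1\le\varepsilon$. Set $R(u,v):=F((u+v)/\sqrt2)$ and $R_0(u,v):=F_s((u+v)/\sqrt2)$. Their distance in $L_1(\gamma\otimes\gamma)$ is at most $\varepsilon$. By (4) and Lemma 7.1,

$$|R(u,v)|\le2n\,\omega(u)\,\omega'(v),\qquad \omega'(v):=\tfrac12\|R(\cdot,v)\|_1,$$

and $\|\omega'\|_1\le1$.

Let $(U,V)$ have density $R_0$ with respect to $\gamma\otimes\gamma$. Each marginal is $\gamma_{1+s/2}$, and

$$\log\frac{R_0(U,V)}{F_{s/2}(U)F_{s/2}(V)}=kJ(s)+\frac{|U|^2+|V|^2}{2+s}-\frac{|U+V|^2}{4(1+s)}-\frac{|U-V|^2}4 .$$

Each of the four quadratic terms is distributed as $\chi_k^2/2$. The right side thus has mean $kJ(s)$ and variance at most $8k$.

By Markov's inequality, each of the events $\omega(U)>tF_{s/2}(U)$ and $\omega'(V)>tF_{s/2}(V)$ has probability at most $1/t$. So, with probability at least $1-8/t^2-2/t$, the pair $(U,V)$ lies in the set where

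$$|R|\le2nt^2e^{-kJ(s)+t\sqrt k}R_0 .$$

Integrating $R_0-R$ over this set gives

$$\varepsilon\ge1-8/t^2-2/t-2nt^2e^{-kJ(s)+t\sqrt k}.$$

Take $t$ large in terms of $\varepsilon$. □

Next comes the construction. Its nodes form a sparse grid, of the kind used for cubature by Novak and Ritter (1999).

**Lemma 7.2.** *Fix $\bar s,\eta>0$. If $s\le\bar s$ and $ks^2$ is sufficiently large in terms of $\bar s,\eta,\varepsilon$, then*

$$N(k,s,\varepsilon)\le\#\Big\{z\in\mathbb Z^k:\sum_j|z_j|\le(1+\eta)k\theta\Big\}.$$

*Consequently, for all $0<t<1$,*

$$\log N(k,s,\varepsilon)\le k\log\frac{1+t}{1-t}+(1+\eta)k\theta\log\frac1t.\tag{5}$$

*Proof.* We may assume $k\ge2$. Under $\gamma$, the variable $x=|y|^2/2$ has density $G_0(x)=x^{k/2-1}e^{-x}/\Gamma(k/2)$. Under $\gamma_{1+s}$ its density is

$$G(x)=(1+s)^{-k/2}e^{sx/(1+s)}G_0(x).$$

In this proof, $|\cdot|_p$ is the norm of $L_p(0,\infty)$ and $C$ denotes absolute constants. The facts on Laguerre polynomials that we use are in Szegő (1975, §5.1).

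The functions $\ell_j(x):=G_0(x)L_j^{(k-2)}(2x)$ are orthogonal in $L_2(0,\infty)$, with $|\ell_j|_2^2$ proportional to $\binom{j+k-2}j$. Put $\rho:=s/(2+s)$. The generating function

$$\sum_jL_j^{(k-2)}(2x)(-\rho)^j=(1+\rho)^{1-k}e^{2\rho x/(1+\rho)}$$

shows that $G=\sum_jc_j\ell_j$, where

$$|c_j\ell_j|_2^2=\pi_j|G|_2^2,\qquad \pi_j:=(1-\rho^2)^{k-1}\binom{j+k-2}j\rho^{2j}.$$

By Stirling's formula, $|G|_2^2\le\sup G\le Ck^{-1/2}$. The three-term recurrence gives a number $b_j$ with $|(x-b_j)\ell_j|_2\le\sqrt k\,(j+1)|\ell_j|_2$. Cauchy–Schwarz with an optimally scaled quadratic weight gives $|h|_1^2\le2\pi|h|_2|(x-b)h|_2$ for any $h$ and $b$. Combining these bounds,

$$|c_j\ell_j|_1\le C\sqrt{(j+1)\pi_j}.$$

Since $\rho^2/(1-\rho^2)=\theta$, we have $\sum_j\pi_ju^j=(1-\theta(u-1))^{1-k}$. Choose $u>1$, depending only on $\bar s$ and $\eta$, so close to one that

$$-\log(1-\theta(u-1))\le(1+\eta/2)\,\theta\log u$$

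for all $s\le\bar s$. Then $\pi_j\le u^{(1+\eta/2)k\theta-j}$. With $d:=\lfloor(1+\eta)k\theta\rfloor$, it follows that $\sum_{j>d}|c_j\ell_j|_1\to0$ as $k\theta\to\infty$.

Thus $\gamma_{1+s}$ is within $\varepsilon/2$ of $\gamma$ times a polynomial of degree at most $d$ in $|y|^2$. Now $\Delta^j\gamma/\gamma$ is a monic polynomial of degree $j$ in $|y|^2$. The approximation therefore equals $Q(\Delta)\gamma$ for some polynomial $Q$ of degree at most $d$.

Let $\Delta_h$ be the nearest-neighbor discrete Laplacian with step $h$. As $h\to0$, we have $Q(\Delta_h)\gamma\to Q(\Delta)\gamma$ in $L_1$. Moreover, $Q(\Delta_h)\gamma$ is a combination of the translates of $\gamma$ by $hz$, with $z\in\mathbb Z^k$ and $\sum_j|z_j|\le d$. This proves the first claim. The number of such $z$ is at most

$$t^{-d}\sum_{z\in\mathbb Z^k}t^{\sum_j|z_j|}=t^{-d}\Big(\frac{1+t}{1-t}\Big)^k,$$

which gives (5). □

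*Proof of Theorem 4.2.* In (5), take $t$ with $2t/(1-t^2)=\theta$. Letting $k\to\infty$ and then $\eta\to0$ gives the bound $B(s)$.

Since $B(s_0)=o(I(s_0))$ as $s_0\to0$, there is an $s_0\in(0,s)$ with $B(s_0)<I(s_0)$. Approximate $\gamma_{1+s}$ within $\varepsilon/4$ by a nonnegative combination of translates of $\gamma_{1+s_0}$. By Proposition 3.1 and scaling, $\exp\{k(I(s)-I(s_0))+O(\sqrt k)\}$ terms suffice. Their weights sum to at most 2.

Now replace each term by a translate of an optimal $\varepsilon/4$-approximation of $\gamma_{1+s_0}$. The total error is at most $\varepsilon$. The exponent is at most $I(s)-I(s_0)+B(s_0)<I(s)$. □

The lower bound in Theorem 5.1 requires three lemmas. The first controls spikes, the second uses rank, and the third is a maximum principle argument. Throughout, $\Lambda:=ks^2$. The use of reverse hypercontractivity to prove a converse goes back, in a different setting, to Liu, van Handel and Verdú (2020).

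**Lemma 7.3.** *Let $m\ge6$ be an integer, and let $s\le1$. Put $\delta:=m^{-2}$ and $s':=(1-2/m)s$. If $F\in\mathcal E_n$ and $\|F-F_s\|_1\le\varepsilon$, then there is an $\tilde F\in\mathcal E_n$ with*

$$\|\tilde F-F_{s'}\|_1\le\varepsilon+e^{-\Lambda/4},\qquad\|\tilde F\|_{1+\delta}\le2(ne^\Lambda)^{1/m}.$$

*Proof.* Let $V_1,\dots,V_m$ be independent with density $\gamma$, and put

$$Y:=\frac{V_1+\dots+V_m}{\sqrt m},\qquad V:=\frac{V_1+V_2}{\sqrt2},\qquad U:=\frac{V_3+\dots+V_m}{\sqrt{m-2}}.$$

Then $Y=\sqrt{2/m}\,V+\sqrt{1-2/m}\,U$. Let $\omega$ be given by Lemma 7.1 for the span of the $e_{a_i/\sqrt m}$. Using (4) and applying that lemma to each variable in turn gives

$$|F(Y)|\le2n^m\prod_{j=1}^m\omega(V_j).\tag{6}$$

Define $\Omega(V):=\mathbb E[\omega(V_1)\mid V]$. Then $\mathbb E\,\Omega(V)=1$. Since $V_1-V_2$ is independent of $(V,Y)$, we also have $\Omega(V)=\mathbb E[\omega(V_1)\mid V,Y]$.

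Given $Y$, the pair $(V_1,V)$ is Gaussian and consists of $k$ independent coordinate pairs. Each has squared correlation

$$\frac{1-2/m}{2(1-1/m)}\le\frac12.$$

After standardizing, Borell's inequality applies with $\lambda=2/m\le1/3$ and gives

$$\mathbb E[\omega(V_1)^{2/m}\mid Y]\;\mathbb E[\Omega(V)^{-2/m}\mid Y]\le1.$$

The $V_j$ have the same conditional law given $Y$. By Hölder's inequality, $\mathbb E[\prod_j\omega(V_j)^{2\delta}\mid Y]\le\mathbb E[\omega(V_1)^{2/m}\mid Y]$. Cauchy–Schwarz now yields

$$\mathbb E\Big[\Omega(V)^{-1/m}\prod_j\omega(V_j)^\delta\;\Big|\;Y\Big]\le1.\tag{7}$$

Let $E:=\{\Omega(V)\le e^\Lambda\}$, and define $\tilde F(U):=\mathbb E[F(Y)1_E\mid U]$. The event $E$ depends only on $V$, which is independent of $U$. Hence $\tilde F\in\mathcal E_n$ by (4). Jensen's inequality, (6) and (7) give

$$\|\tilde F\|_{1+\delta}^{1+\delta}\le\mathbb E\,|F(Y)|^{1+\delta}1_E\le(2n^m)^\delta e^{\Lambda/m}\,\mathbb E|F(Y)|\le2^{1+\delta}(ne^\Lambda)^{1/m}.$$

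This implies the second claim.

For the first, note that $\mathbb E[F_s(Y)\mid U]=F_{s'}(U)$ and $\mathbb E[F_s(Y)\mid V]=F_{2s/m}(V)$. Also $\mathbb P(E^c)\le e^{-\Lambda}$. Therefore

$$\|\tilde F-F_{s'}\|_1\le\varepsilon+\mathbb E\,F_{2s/m}(V)1_{E^c}\le\varepsilon+\|F_{2s/m}\|_2\,e^{-\Lambda/2}.$$

Finally, $\|F_{2s/m}\|_2=(1-4s^2/m^2)^{-k/4}\le e^{\Lambda/18}$. □

**Lemma 7.4.** *Let $F=\sum_{i\le n}w_ie_{a_i}$ and $0<\delta\le1$. Define $\Phi(z):=\sum_iw_ie^{z|a_i|^2/2}$. For complex $z$ with $|z|\le\delta/2$,*

$$|\Phi(z)|\le2\sqrt n\,\|F\|_{1+\delta}.$$

*Proof.* Let $\mu_j:=\sum_iw_ia_i^{\otimes j}$, and write $|\mu_j|$ for its Euclidean norm. We have $P_\rho e_a=e_{\rho a}$ and $\int e_ae_b\,\gamma=e^{\langle a,b\rangle}$. Nelson's inequality therefore gives

$$\sum_j\frac{\delta^j|\mu_j|^2}{j!}=\|P_{\sqrt\delta}F\|_2^2\le\|F\|_{1+\delta}^2 .$$

View $\mu_{2j}$ as a symmetric matrix acting on $(\mathbb R^k)^{\otimes j}$. It has rank at most $n$, Frobenius norm $|\mu_{2j}|$ and trace $\sum_iw_i|a_i|^{2j}$. The trace is thus at most $\sqrt n\,|\mu_{2j}|$ in absolute value. So the coefficient of $z^j$ in $\Phi$ has absolute value at most

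$$\frac{\sqrt n\,|\mu_{2j}|}{2^jj!}\le\sqrt n\,\frac{\sqrt{(2j)!}}{2^jj!}\,\delta^{-j}\|F\|_{1+\delta}\le\sqrt n\,\delta^{-j}\|F\|_{1+\delta}.$$

Summing over $j$ completes the proof. □

**Lemma 7.5.** *Fix $\delta,\eta\in(0,1)$. Put $r:=\delta/3$ and $\beta:=(1-\eta)s$. Along a sequence with $s\to0$ and $\Lambda\to\infty$, suppose that $F\in\mathcal E_n$ satisfies*

$$\log\big(2\sqrt n\,\|F\|_{1+\delta}\big)\le\frac{k\beta^2}4\log\frac r\beta .\tag{8}$$

*Then $\liminf\|F-F_s\|_1\ge1$.*

*Proof.* We may assume that $\|F\|_1\le2$, since otherwise the distance exceeds one. We may also assume $\beta\le r/2$. With $Y\sim\gamma$ and $\operatorname{Re}\zeta<1$, put

$$M(\zeta):=\mathbb E\,F(Y)e^{\zeta|Y|^2/2}=(1-\zeta)^{-k/2}\Psi(\zeta),\qquad\Psi(\zeta):=\Phi\Big(\frac\zeta{1-\zeta}\Big).$$

Lemma 7.4 and (8) give

$$\log|\Psi(\zeta)|\le\frac{k\beta^2}4\log\frac r\beta\qquad(|\zeta|\le r).$$

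For real $\tau$ we have $|M(i\tau)|\le2$, and so $|\Psi(i\tau)|\le2e^{k\tau^2/4}$.

*Step 1: a harmonic majorant.* Put $\zeta(q):=\beta(q^{-1}-q)/2$. This maps the annulus $\beta/r\le|q|\le1$ into the disc $|\zeta|\le r$. On the annulus, consider the harmonic function

$$H(q):=\frac{\beta^2}8\operatorname{Re}(1-q^2)-\frac{\beta^2}4\log|q| .$$

On the outer circle, $\zeta(q)=i\tau$ with $\tau$ real, and $H=\tau^2/4$. On the inner circle, $H\ge(\beta^2/4)\log(r/\beta)$. By the maximum principle,

$$\log|\Psi(\zeta(q))|\le\log2+kH(q)$$

throughout the annulus.

Each $\zeta$ with positive real part has a unique preimage $q$ with $|q|<1$. This preimage is analytic in $\zeta$, has $\operatorname{Re}q>0$, and tends to 1 as $\zeta\to0$. If $|\zeta|\le r/4$, it lies in the annulus, because $|q|<\beta/r$ would imply $|\zeta|>(r-\beta)/2\ge r/4$.

Now $H$ is the real part of $h:=\beta^2(1-q^2)/8-(\beta^2/4)\log q$. Direct differentiation gives $dh/d\zeta=\beta q/2$, and

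$$\Big|\frac{\beta q}2-\frac\beta2\Big|=\frac{|\zeta|\,|q|}{|1+q|}\le|\zeta|.$$

Integrating along the segment from 0 gives $H\le\frac\beta2\operatorname{Re}\zeta+\frac12|\zeta|^2$.

*Step 2: a bound on a vertical line.* Let $\sigma:=k^{-1/2}\Lambda^{-1/4}$, which tends to zero. We claim that eventually, for all real $\tau$,

$$|M(\sigma+i\tau)|\le2\exp\Big\{k\Big[\frac{(1+\beta)\sigma}2+\sigma^2+\frac{\tau^2}2\Big]\Big\}.\tag{9}$$

If $|\sigma+i\tau|\le r/4$, this follows from Step 1 and the bound $|1-\zeta|^{-k/2}\le e^{k(\sigma+\sigma^2)/2}$.

Otherwise $|\tau|\ge r/8$ eventually. Let $p':=(1+\delta)/\delta$. Hölder's inequality and (8) give

$$|M(\sigma+i\tau)|\le\|F\|_{1+\delta}(1-p'\sigma)^{-k/(2p')}=e^{o(k)},$$

uniformly in $\tau$. This is eventually less than $e^{k\tau^2/2}$, which proves (9).

*Step 3: a bounded test function.* Put $x_*:=k(1+s)/2$ and $b:=1/\sigma$. Define

$$\chi(x):=e^{-(x-x_*)^2/(2b^2)}=\frac b{\sqrt{2\pi}}\int_{\mathbb R}e^{\zeta(x-x_*)+b^2\zeta^2/2}\,d\tau,\qquad\zeta=\sigma+i\tau .$$

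Note that $k\sigma^2=k/b^2=\Lambda^{-1/2}$ and $k\sigma(s-\beta)=\eta\Lambda^{1/4}$. Fubini's theorem and (9) give

$$\big|\mathbb E\,F(Y)\chi(|Y|^2/2)\big|\le\frac{2b}{\sqrt{b^2-k}}\exp\Big\{\frac12+\Lambda^{-1/2}-\frac\eta2\Lambda^{1/4}\Big\}\to0 .$$

Under $\gamma_{1+s}$, the variable $|y|^2/2$ has mean $x_*$ and variance $k(1+s)^2/2=o(b^2)$. Hence $\mathbb E\,F_s(Y)\chi(|Y|^2/2)\to1$. Since $0\le\chi\le1$, the lemma follows. □

*Proof of Theorem 5.1.* The statement about $N^+$ follows from Proposition 3.1, because $\sqrt k=o(ks)$.

For the upper bound on $N$, take $t=s^2$ in (5). This gives

$$\log N\le(1+\eta)\frac\Lambda2\log\frac1s+O(\Lambda),$$

and $\eta>0$ is arbitrary.

For the lower bound, let $n=N(k,s,\varepsilon)$, and fix $m\ge6$ and $\eta\in(0,1)$. Lemma 7.3 provides $\tilde F\in\mathcal E_n$ with $\limsup\|\tilde F-F_{s'}\|_1\le\varepsilon<1$. Apply Lemma 7.5 with $s'$ in place of $s$ and with $\delta=m^{-2}$. It shows that (8) cannot hold for $\tilde F$ along any subsequence. So eventually, with $\beta=(1-\eta)(1-2/m)s$,

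$$\log4+\Big(\frac12+\frac1m\Big)\log n+\frac\Lambda m>\frac{k\beta^2}4\log\frac1{3m^2\beta}.$$

Dividing by $\Lambda\log(1/s)$ gives

$$\liminf\frac{\log n}{\Lambda\log(1/s)}\ge\frac{(1-\eta)^2(1-2/m)^2}{2+4/m}.$$

Let $m\to\infty$ and $\eta\to0$. □

*Proof of Theorem 5.2.* For finite $T$, the vector $g(X_{T-1})$ is a function of $(W_1,\dots,W_{T-1})$ with Lipschitz constant at most $(\sum_{j\ge1}\alpha^{2j})^{1/2}=\sqrt s$. Let $A$ be this vector minus its mean. Gaussian concentration gives

$$\mathbb E\,e^{\langle u,A\rangle}\le e^{s|u|^2/2}\qquad(u\in\mathbb R^k).$$

The same bound holds for $T=\infty$ by Fatou's lemma, since the backward iterates of (1) converge in mean square.

Let $A'$ be an independent copy of $A$, and let $W\sim\gamma$ be independent of both. For $0<t<1/s$,

$$\sum_j\frac{t^j|\mathbb EA^{\otimes j}|^2}{j!}=\mathbb E\,e^{t\langle A,A'\rangle}\le\mathbb E\,e^{st^2|A'|^2/2}=\mathbb E\,e^{t\sqrt s\langle A',W\rangle}\le(1-t^2s^2)^{-k/2}.$$

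After translation, $\varphi_T/\gamma=\mathbb E\,e_A$. The Hermite component of degree $j$ of this function has squared $L_2(\gamma)$ norm $|\mathbb EA^{\otimes j}|^2/j!$. Taking $t=\sqrt e$, we see that the components of degree above $D$ have total squared norm at most

$$e^{-D/2}(1-es^2)^{-k/2}\le\varepsilon^2/4.$$

Hence $\varphi_T$ is within $\varepsilon/2$ in $L_1$ of $Q(\nabla)\gamma$, for a polynomial $Q$ of degree at most $D$. Replace the derivatives by forward differences with a sufficiently small step $h$. The result is within $\varepsilon$ of $\varphi_T$. It uses only the translates by $hz$ with $z_j\in\{0,1,\dots\}$ and $\sum_jz_j\le D$, and there are $\binom{k+D}D$ of these. If $g$ is onto, every translate of $\gamma$ is a transition density.

In the stated limit, $D\sim eks^2$, and so

$$\log\binom{k+D}D\le D\log\frac{e(k+D)}D\sim2e\,ks^2\log\frac1s\sim4e\,k\alpha^4\log\frac1\alpha .\qquad\square$$
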